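# The Limits of Constant Time Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutional networks (GCNs) are often run on graphs that are too large to read. Sato, Yamada, and Kashima proved that their embeddings and gradients can be approximated with a constant number of queries when all degrees are within a constant factor of each other, and that some restriction is unavoidable. We determine how far this restriction can be relaxed. On a family of rooted graphs closed under adding isolated nodes, the embeddings of all GCNs can be approximated in constant time if and only if walks ending at much lower degrees have vanishing weight. For gradients, walks visiting much higher degrees must also have vanishing weight. The first condition holds at almost every node of every graph. At any fixed depth, $\tilde\Theta(1/(\gamma\varepsilon^2))$ queries are necessary and sufficient for error $\varepsilon$ at all but a $\gamma$ fraction of the nodes. In contrast, the gradient of a two-layer tanh GCN can require $\Omega(n)$ queries at a typical node.

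## 1 Introduction

GCNs [2] are a standard tool for prediction on citation, social, and commercial networks. An $L$-layer embedding depends on an entire $L$-hop neighborhood, so implementations commonly sample a few neighbors in each layer [3]. Sato, Yamada, and Kashima [1] justified this practice. For mean aggregation and attention, they bounded the required number of samples independently of the graph.

Their guarantee for GCNs needs an additional hypothesis: the ratio of any two degrees must be bounded [1, Assumption 6]. They also showed that no constant time algorithm works at the center of a star. These two results say little about networks with skewed degrees. Consider a marketplace with a few very large sellers and millions of occasional buyers. Is sampling unreliable only at the large sellers, or do their errors spread to everyone? Could another algorithm succeed where sampling fails? Is the answer the same for inference and training?

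We answer these questions. Give each walk from the target node the product of the GCN coefficients along it as its weight.

- Embeddings can be approximated in constant time exactly when little weight lies on walks that *end at a much lower degree* than that of the target.
- Gradients can be approximated in constant time exactly when, in addition, little weight lies on walks that *visit a much higher degree*.

Both statements concern GCNs of all fixed depths. In both cases, uniform neighbor sampling succeeds whenever any algorithm does.

**Contributions:**

- We replace the bounded degree ratio by necessary and sufficient conditions, one for embeddings and one for gradients.
- We show that embeddings need no degree assumption outside a $\gamma$ fraction of the nodes, and we determine the query complexity up to logarithmic factors. The bounds cover every normalization between mean aggregation and PageRank propagation.
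- We show that mean-readout graph embeddings take constant time on all graphs, while their gradients can take linear time.

**Table 1.** Constant time approximability of GCNs, with query bounds at constant confidence. The gradient column assumes a smooth activation.

| Targets | Embedding | Gradient |
|---|---|---|
| Every node, degree ratio at most $\Lambda$ | ✓ [1]; $\tilde\Theta(\Lambda/\varepsilon^2)$, Cor. 4 | ✓ [1] |
| A given family | iff Condition 1, Thm. 7 | iff Conditions 1 and 2, Thm. 8 |
| All but a $\gamma$ fraction of any graph | ✓ $\tilde\Theta(1/(\gamma\varepsilon^2))$, Thms. 2, 3 | ✗ $\Omega(n)$, Prop. 9 |
| Mean readout of any graph | ✓ $\tilde\Theta(1/\varepsilon^2)$, Thm. 10 | ✗ $\Omega(n)$, Prop. 9 |

## 2 Related Work

### 2.1 Graph Neural Networks (GNNs)

Hamilton et al. [3] introduced neighbor sampling. FastGCN [4] and LADIES [5] sample whole layers to reduce its cost. The closest work to ours is [1], from which we take the query model and the sampling estimator.

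Chen et al. [6] and Wang et al. [7] approximate linear feature propagation under general degree normalizations, at costs that depend on the graph. Analyses through graph limits assume local convergence [8], or a limiting degree function bounded away from zero [9, 10]. We allow a nonlinearity after every aggregation and assume no generative model. To our knowledge, neither a characterization nor a graph-independent query bound for typical nodes was previously known for GCNs.

### 2.2 Sublinear Time Algorithms

Averaging over targets and reversing random walks are established tools in PageRank estimation [11], and we use both. Cohen-Steiner et al. [12] approximate the spectrum of the normalized adjacency matrix of any graph with a constant number of queries. Our conclusion that one simple sampler is universal is in the spirit of canonical property testers [13]. Our first condition is a uniform integrability condition, and tail conditions of this kind also govern importance sampling [14].

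For nested expectations, multilevel Monte Carlo [15] improves the $\varepsilon^{-2L}$ cost of recursive sampling to nearly $\varepsilon^{-2}$ [16, 17]. Şen et al. [18] obtain $O(\varepsilon^{-2}\log^{2L-2}(1/\varepsilon))$ for Lipschitz integrands. Algorithm 2 below is this method, with a deterministic schedule as in [17]. Our contribution there is the dependence on the graph and the matching lower bound.

## 3 Background

### 3.1 Notations

Let $G$ be an undirected graph with $n$ nodes. As in [2], each neighborhood $\mathcal N(u)$ includes $u$. Put $d_u=|\mathcal N(u)|$. For $w\in\mathcal N(u)$, let

$$P_{uw}=\frac1{d_u},\qquad \rho(u,w)=\sqrt{\frac{d_u}{d_w}},\qquad A_{uw}=P_{uw}\,\rho(u,w)=\frac1{\sqrt{d_ud_w}}.$$

The other entries of $P$ and $A$ are zero. Given a target $v$, let $v=u_0,u_1,\dots$ be the random walk with transition matrix $P$, and set $R_l=\sqrt{d_v/d_{u_l}}$. The factors $\rho$ telescope, so

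$$(A^lf)(v)=\mathbb E[R_l\,f(u_l)].\tag{1}$$

The matrix $A$ is symmetric and similar to $P$. Its operator norm is therefore at most one, and

$$\sum_w (A^l)_{uw}^2\le1\quad\text{for all }u,l.\tag{2}$$

We write $\mathbb E[Y;E]$ for $\mathbb E[Y\mathbf 1_E]$, and $\|\cdot\|$ for the Euclidean or Frobenius norm.

### 3.2 Node Embedding Model

A GCN with parameters $\theta=(W^{(1)},\dots,W^{(L)})$ and coordinatewise activation $\sigma$ computes

$$z_u^{(0)}=x_u,\qquad h_u^{(l)}=\sum_wA_{uw}z_w^{(l-1)},\qquad z_u^{(l)}=\sigma(W^{(l)}h_u^{(l)}).$$

The embedding of $v$ is $z_v=z_v^{(L)}$.

### 3.3 Examples of Models

Two small models suffice for our lower bounds.

**ReLU test model.** All widths and weights equal one, and $\sigma$ is ReLU. On nonnegative features, $z_v=(A^Lx)(v)$.

**Tanh test model.** The features are pairs $(x_u,y_u)$, the activation is tanh, $W^{(1)}=(1,t)$, and the other weights equal one. The derivative of $z_v$ in $t$ at $t=0$ is

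$$\Gamma_v(x,y)=\mathbb E\Big[R_L\,y_{u_L}\tanh'\big((Ax)(u_{L-1})\big)\prod_{j=0}^{L-2}\tanh'\big(h_{u_j}^{(L-j)}\big)\Big].\tag{3}$$

In particular, $\Gamma_v(0,y)=(A^Ly)(v)$.

**General normalization** [6]. For $a\in[0,1]$, replace $\rho(u,w)$ by $(d_u/d_w)^{1-a}$, so that $A_{uw}=d_u^{-a}d_w^{a-1}$. The values $a=1$, $1/2$, and $0$ give mean aggregation, GCNs, and PageRank propagation. We take $a=1/2$ except in Theorems 2, 3, and 10.

### 3.4 Problem Formulation

Following [1], an algorithm may ask for the degree, the $i$-th neighbor, or the feature of any node. Node names and the orders of adjacency lists are arbitrary. Algorithms may be randomized and adaptive, and their cost is the maximum number of queries. An algorithm is *$(\varepsilon,\delta)$-accurate* if its error is below $\varepsilon$ with probability at least $1-\delta$. We take $\varepsilon,\delta\le 1/2$.

**Assumption 1.** All features and $\theta$ have norm at most $B$.

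**Assumption 2.** The activation is Lipschitz.

**Assumption 3** (for gradients). The activation has a Lipschitz derivative.

Constants $C$ may change between lines. They depend only on $L$, $B$, $\sigma$, $a$, and the widths. A tilde hides polylogarithmic factors in the displayed parameters, and never a dependence on $n$.

A *family* $\mathcal F$ is a set of pairs $(G,v)$ that is closed under renaming nodes and adding isolated nodes. Every structural property of the component of $v$ defines a family. A quantity is *constant time approximable on $\mathcal F$* if, for all $\varepsilon$ and $\delta$, some algorithm of bounded cost is $(\varepsilon,\delta)$-accurate on every member of $\mathcal F$ with all admissible features. The algorithm may be tailored to the family and the model.

Define

$$\mathrm{low}_l(T)=\mathbb E[R_l;\ R_l>T],\qquad \mathrm{high}_l(T)=\mathbb E\Big[R_l;\ \min_{j\le l}R_j<1/T\Big].$$

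These are the total weights of the $l$-step walks that end at a degree below $d_v/T^2$ and that visit a degree above $T^2d_v$, respectively.

**Condition 1.** For every $l$, $\sup_{\mathcal F}\mathrm{low}_l(T)\to0$ as $T\to\infty$.

**Condition 2.** For every $l$, $\sup_{\mathcal F}\mathrm{high}_l(T)\to0$ as $T\to\infty$.

If the degree ratio is at most $\Lambda$, both quantities vanish for $T\ge\sqrt\Lambda$.

## 4 Main Results

### 4.1 Constant Time Embedding Approximation

**Algorithm 1** (neighbor sampling [1, 3]). Set $\hat z_u^{(0)}=x_u$. For $l\ge1$, draw independent uniform neighbors $w_1,\dots,w_r$ of $u$, make independent recursive calls, and compute

$$\hat h_u^{(l)}=\frac1r\sum_{i=1}^r\rho(u,w_i)\hat z_{w_i}^{(l-1)},\qquad \hat z_u^{(l)}=\sigma(W^{(l)}\hat h_u^{(l)}).$$

This takes $O(r^L)$ queries. Put $S=R_0+\dots+R_L$ and

$$\Delta_r=\inf_{T>0}\Big\{\sqrt{\mathbb E[\min(S,T)^2]/r}+\mathbb E(S-T)_+\Big\}.$$

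**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies $\mathbb E\|\hat z_v-z_v\|\le C\Delta_r$. In particular, it approximates embeddings in constant time on every family that satisfies Condition 1.*

*Proof Sketch.* An error made at step $j$ of the walk reaches the target with weight $R_j$. After this weighting, every sampled message is dominated by a conditional expectation of $S$, which we truncate at $T$. ∎

Complete proofs of all results appear in Section 9.

Typical nodes are easy for the following reason. Reversibility gives $d_v(P^l)_{vu}=d_u(P^l)_{uv}$, and hence

$$\kappa(v):=\sum_{l=0}^L\mathbb E\Big[\frac{d_v}{d_{u_l}}\Big]=\sum_{l=0}^L\sum_u(P^l)_{uv},\qquad \frac1n\sum_v\kappa(v)=L+1.\tag{4}$$

Thus $\kappa(v)$ is a truncated PageRank score: it is the expected number of visits to $v$ when one walker starts from every node. At most $\gamma n$ nodes have $\kappa(v)>(L+1)/\gamma$. Since $\mathbb ES^2\le(L+1)\kappa(v)$, Algorithm 1 has expected error $O(1/\sqrt{\gamma r})$ at all other nodes. To reach the optimal query exponent, we use multilevel sampling.

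**Algorithm 2** (multilevel sampling). Set $\hat z_{u,-1}^{(l)}=0$, and $\hat z_{u,J}^{(0)}=x_u$ for $J\ge0$. For $l\ge1$ and each $j=0,\dots,J$, let $\bar D_j$ be the average of $2^{J-j}$ independent copies of

$$D_j=\rho(u,w)\big(\hat z_{w,j}^{(l-1)}-\hat z_{w,j-1}^{(l-1)}\big),$$

where $w$ is a uniform neighbor of $u$. Return $\hat z_{u,J}^{(l)}=\sigma(W^{(l)}\sum_j\bar D_j)$.

**Theorem 2.** *Let $a\in(0,1]$, $\beta=\max\{2,1/a\}$, and $K\ge1$. Under Assumptions 1 and 2, an algorithm with*

$$\tilde O\big((K^{1-a}/\varepsilon)^{\beta}\big)\cdot\log(1/\delta)$$

*queries is $(\varepsilon,\delta)$-accurate at every node with $\kappa(v)\le K$. Hence $\tilde O((\gamma^{1-a}\varepsilon)^{-\beta})\log(1/\delta)$ queries suffice at all but $\gamma n$ nodes of every graph.*

*Proof Sketch.* The score $\kappa$ controls a moment of the accumulated weights. We carry this moment through the multilevel recursion. ∎

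The exceptional set in Theorem 2 does not depend on the features. The next theorem matches the bound even if this set may depend on the entire input.

**Theorem 3.** *Let $L\ge1$, $\varepsilon\le2^{-L-5}$, and $\gamma\le1/20$. Suppose an algorithm for the ReLU test model is $(\varepsilon,1/10)$-accurate at all but $\gamma n$ nodes of every input. If $a>0$, it makes*

$$\Omega\big((\gamma^{1-a}\varepsilon)^{-\max\{2,1/a\}}\big)$$

*queries. If $a=0$, its cost cannot be bounded independently of $n$.*

*Proof Sketch.* We hide a bias in the features of low-degree nodes attached to a clique. For $a\ge1/2$, these nodes are easy to find and the bias is small. For $a<1/2$, the bias is large and the nodes are hard to find. ∎

The GCN normalization is thus the smallest $a$ at which the dependence on $1/\varepsilon$ remains quadratic. The same theorems determine the cost of the degree ratio, which [1] treats as a constant.

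**Corollary 4.** *At every fixed depth, the worst-case query complexity of GCN embeddings on graphs with degree ratio at most $\Lambda\ge2$ is $\tilde\Theta(\Lambda/\varepsilon^2)$, for $\delta=1/10$ and small $\varepsilon$. On arbitrary graphs, $\tilde O(d_v/\varepsilon^2)$ queries suffice at every node $v$.*

### 4.2 Constant Time Gradient Approximation

As in [1], we estimate the gradient by differentiating the output of Algorithm 1.

**Theorem 5.** *Under Assumptions 1–3, for every $T\ge1$,*

$$\mathbb E\Big\|\frac{\partial\hat z_v}{\partial\theta}-\frac{\partial z_v}{\partial\theta}\Big\|\le C\Big(T^2\Delta_r+\mathbb E(S-T)_++\sum_{l\le L}\mathrm{high}_l(T)\Big).$$

*In particular, Algorithm 1 approximates gradients in constant time on every family that satisfies Conditions 1 and 2.*

*Proof Sketch.* A new error arises from evaluating $\sigma'$ at an approximate input. The embedding bound controls it at nodes of degree at most $T^2d_v$. Condition 2 controls the remaining walks. ∎

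**Corollary 6.** *On every graph, the left side in Theorem 5, averaged over $v$, is at most*

$$C\bigg(\frac{T^2}{\sqrt r}+\frac1T+\Big(\frac1n\sum_{u:\,d_u>T^2}d_u\Big)^{1/2}\bigg).$$

## 5 Inapproximability

We now show that no algorithm allows either condition to be weakened.

**Theorem 7.** *For every family $\mathcal F$, the following are equivalent.*

1. *Condition 1 holds.*
2. *Algorithm 1 approximates the embeddings of every GCN satisfying Assumptions 1 and 2 in constant time on $\mathcal F$.*
3. *At every depth, the ReLU test model is constant time approximable on $\mathcal F$.*

*Proof Sketch.* We use statement 3 twice. First, sparse random features show that each $\mathbb ER_t$ is bounded. It follows that short walks, and hence all bounded explorations, rarely meet a node of much lower degree. Features placed on these nodes are therefore invisible, so their total weight must be small. ∎

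**Theorem 8.** *For every family $\mathcal F$, the following are equivalent.*

1. *Conditions 1 and 2 hold.*
2. *Algorithm 1 approximates the gradients of every GCN satisfying Assumptions 1–3 in constant time on $\mathcal F$.*
3. *At every depth, the derivative $\Gamma_v$ of the tanh test model is constant time approximable on $\mathcal F$.*

*Proof Sketch.* Sparse random features saturate the first layer at nodes whose row of $A$ has a large sum. This removes from the gradient most of the weight of the walks through those nodes, and a bounded algorithm cannot notice the change. ∎

For families of forests, both theorems also hold with all depths and walk lengths restricted to any given $L$.

Unlike Condition 1, Condition 2 can fail at almost every node.

**Proposition 9.** *Consider the two-layer tanh test model on a star with an odd number $n$ of nodes. An algorithm that is $(1/10,1/10)$-accurate for $\Gamma_v$ at all but $n/10$ nodes of every such input makes $\Omega(n)$ queries. The same bound holds for estimating $\frac1n\sum_v\Gamma_v$ with this accuracy.*

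### 5.1 Discussion on Negative Results

A leaf of a star satisfies Condition 1 because $R_l\le1$. The embedding of the center is expensive, but its error reaches the leaf with a coefficient of order $n^{-1/2}$. The derivative at the center can have order $\sqrt n$, which cancels this attenuation.

For another example, attach $k(d)\le d$ leaves to one node of a $d$-clique, and take that node as the target. The walks ending at leaves have weight $O(lk/\sqrt d)$, and weight of order $k/\sqrt d$ when $l=1$. Both conditions therefore hold exactly when $k=o(\sqrt d)$. This range allows unbounded degree ratios and unbounded variance of $R_1$.

The choice of test model matters. Join the target to the centers of $k$ stars with $k^3$ leaves each. Condition 1 fails at $l=2$, but the embedding of the target under a tanh GCN tends to zero as $k\to\infty$. A particular bounded activation can thus be easier than ReLU.

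## 6 Graph Embedding

For the mean readout $z_G=\frac1n\sum_vz_v$, no exceptional set is needed.

**Theorem 10.** *Let $a\in(0,1]$ and $\beta=\max\{2,1/a\}$. Under Assumptions 1 and 2, $z_G$ has an $(\varepsilon,\delta)$-accurate algorithm with $\tilde O(\varepsilon^{-\beta})\log(1/\delta)$ queries on all graphs. For $\varepsilon\le2^{-L-5}$ and $\delta=1/10$, the ReLU test model requires $\Omega(\varepsilon^{-\beta})$ queries. For $a=0$, no bound independent of $n$ exists.*

## 7 Practical Implications

- Skewed degrees make sampled inference unreliable at only a small fraction of the nodes. These nodes have large $\kappa$, which can be computed for the whole graph by $L$ sparse matrix–vector products.
- Accurate sampled predictions do not imply accurate sampled gradients, even for smooth activations.
- By Corollary 6, sampled gradients are accurate on average when the degree distributions are uniformly integrable. This includes power laws with a fixed exponent above two.

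## 8 Conclusion

We identified the weakest degree conditions under which all GCNs admit constant time approximation of embeddings and of gradients. We also determined the cost of removing the degree assumption at typical nodes and for graph embeddings. Our quantitative bounds leave logarithmic gaps. Beyond forests, we have not characterized the easy families for one prescribed depth.

## 9 Proofs

Let $\mathbb E_j$ denote expectation conditional on $u_0,\dots,u_j$, and let $S_j=R_j+\dots+R_L$. A dot denotes the derivative in one fixed scalar parameter.

**Lemma 11.** *Let $f$ be $z^{(L-j)}$ or $h^{(L-j)}$, or, under Assumption 3, the derivative of either. Then $R_j\|f(u_j)\|\le C\,\mathbb E_jS_j$.*

*Proof.* We have $\|z_u^{(l)}\|\le C(1+\|h_u^{(l)}\|)$ and $\|\dot z_u^{(l)}\|\le C(\|h_u^{(l)}\|+\|\dot h_u^{(l)}\|)$. By induction on $l$, all four vectors at layer $l$ have norm at most $C\sum_{i\le l}(A^i\mathbf1)(u)$. By (1) and the Markov property, $R_j(A^i\mathbf1)(u_j)=\mathbb E_jR_{j+i}$. ∎

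**Lemma 12.** *Suppose $R_{j+1}\|f(u_{j+1})\|\le\mathbb E_{j+1}S$. For independent uniform neighbors $w_i$ of $u$, let*

$$s_f(u)=\mathbb E\Big\|\frac1r\sum_{i=1}^r\rho(u,w_i)f(w_i)-(Af)(u)\Big\|.$$

*Then $\mathbb E[R_js_f(u_j)]\le2\Delta_r$.*

*Proof.* Put $Y=R_{j+1}f(u_{j+1})$. Given $u_0,\dots,u_j$, the quantity $R_js_f(u_j)$ is the expected distance between an average of $r$ independent copies of $Y$ and its mean.

Let $p=\mathbb E_{j+1}\min(S,T)$ and $q=\mathbb E_{j+1}(S-T)_+$. Split $Y$ into $Yp/(p+q)$ and $Yq/(p+q)$, whose norms are at most $p$ and $q$. By the variance formula and Jensen's inequality, the first part contributes at most $\sqrt{\mathbb Ep^2/r}\le\sqrt{\mathbb E[\min(S,T)^2]/r}$. By the triangle inequality, the second contributes at most $2\mathbb Eq=2\mathbb E(S-T)_+$. Take the infimum over $T$. ∎

**Proof of Theorem 1.** Let $e_l(u)=\mathbb E\|\hat h_u^{(l)}-h_u^{(l)}\|$ and $e_0=0$. Separating the current sampling error from the errors of the recursive calls gives

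$$e_l\le s_{z^{(l-1)}}+C\,Ae_{l-1}.$$

Put $E_j=\mathbb E[R_je_{L-j}(u_j)]$. Lemmas 11 and 12 give $E_j\le C\Delta_r+CE_{j+1}$. Since $E_L=0$,

$$\mathbb E[R_je_{L-j}(u_j)]\le C\Delta_r\qquad(0\le j\le L).\tag{5}$$

The case $j=0$ and Assumption 2 prove the error bound. Moreover,

$$\mathbb E(S-T)_+\le\sum_{l\le L}\mathrm{low}_l\Big(\frac T{L+1}\Big),\qquad \Delta_r\le\frac T{\sqrt r}+\mathbb E(S-T)_+.\tag{6}$$

Under Condition 1, choosing first $T$ and then $r$ shows that $\sup_{\mathcal F}\Delta_r\to0$. Markov's inequality completes the proof. ∎

**Proof of Theorem 2.** Put $\alpha=1/\beta=\min\{a,1/2\}$ and $p=1/(1-\alpha)\in(1,2]$. Write $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. For independent centered vectors $Y_i$, symmetrization gives

$$\mathbb E\Big\|\sum_iY_i\Big\|^p\le2^p\,\mathbb E\Big(\sum_i\|Y_i\|^2\Big)^{p/2}\le2^p\sum_i\mathbb E\|Y_i\|^p.$$

Hence an average $\bar Y$ of $M$ independent copies of any $Y$ satisfies

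$$\|\bar Y-\mathbb EY\|_{L^p}\le4M^{-\alpha}\|Y\|_{L^p}.\tag{7}$$

Let $\kappa_l$ be the score (4) for depth $l$, and let $t_l=\kappa_l^{1-a}\ge1$. For a uniform neighbor $w$ of $u$, we have $\kappa_l(u)=1+\mathbb E[(d_u/d_w)\kappa_{l-1}(w)]$. Since $p(1-a)\le1$, Jensen's inequality gives

$$\|\rho(u,w)t_{l-1}(w)\|_{L^p}\le t_l(u).\tag{8}$$

We prove by induction on $l$ that, for all $J\ge-1$,

$$\|\hat z_{u,J}^{(l)}-z_u^{(l)}\|_{L^p}\le C(J+2)^l2^{-\alpha J}t_l(u).\tag{9}$$

The case $l=0$ follows from Assumption 1. Let $l\ge1$. For $J=-1$, the induction hypothesis and (8) give $\|z_u^{(l)}\|\le C(1+\mathbb E[\rho(u,w)\|z_w^{(l-1)}\|])\le Ct_l(u)$.

For $J\ge0$, they give $\|D_j\|_{L^p}\le C(J+2)^{l-1}2^{-\alpha j}t_l(u)$. By (7), each of the $J+1$ averages satisfies

$$\|\bar D_j-\mathbb ED_j\|_{L^p}\le C(J+2)^{l-1}2^{-\alpha J}t_l(u).$$

Their means telescope to $\mathbb E[\rho(u,w)\hat z_{w,J}^{(l-1)}]$. By the induction hypothesis and (8), its distance from $h_u^{(l)}$ obeys the same bound. Summing these errors and applying Assumption 2 proves (9).

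The cost satisfies $c_l(J)\le1+\sum_{j\le J}2^{J-j}(2+2c_{l-1}(j))$, so $c_L(J)=O((J+1)^L2^J)$. Let $m$ be the output dimension. If $\kappa(v)\le K$, some $J$ with $2^J=\tilde O((K^{1-a}/\varepsilon)^\beta)$ gives error below $\varepsilon/\sqrt m$ with probability at least $3/4$. The coordinatewise median of $O(\log(1/\delta))$ independent runs is then $(\varepsilon,\delta)$-accurate. The last assertion follows from (4) with $K=(L+1)/\gamma$. ∎

Several lower bounds use a *random presentation* of the input. The node names are uniformly permuted, and each adjacency list is independently and uniformly ordered. For the analysis, the *history* of a run includes its coins, its queries, their answers, and the true identities of all nodes named so far. Given the history, the unseen names are uniformly assigned to the unseen nodes. The unread positions of each list hold its unread entries in uniform order.

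A node is *exposed* if it is the target or has been returned by a neighbor query. A query is *lucky* if it concerns an unexposed node in the component of the target.

**Lemma 13.** *If the component of the target has $n_0$ nodes and $n>2N+1$, an algorithm with $N$ queries makes a lucky query with probability at most $Nn_0/(n-2N-1)$.*

*Proof.* The first lucky query must use an unseen name. At most $2N+1$ names have been seen, so each unseen name belongs to the component with conditional probability at most $n_0/(n-2N-1)$. ∎

**Proof of Theorem 3.** Suppose the cost is $N<\infty$. For integers $g\ge k\ge1$ and $q\ge N$, define $H(g,k,q)$ as follows. It has $g$ groups, each with $q$ *hubs* and $kq$ *outer nodes*. All hubs form one clique. Each outer node is adjacent to the hubs of its group. Including self-loops, hubs have degree $(g+k)q$ and outer nodes have degree $q+1$.

Let $\mu$ be the total weight of the $L$-step walks from a hub that end at outer nodes. It is the same for all hubs. Counting only the walks that stay among hubs until the last step gives

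$$\mu\ge\Big(\frac g{g+k}\Big)^{L-1}\frac k{g+k}\Big(\frac{g+k}2\Big)^{1-a}\ge\mu_0:=2^{-L-1}kg^{-a}.\tag{10}$$

Set $k=\lfloor1/(20\gamma)\rfloor$ and $\eta=2\varepsilon/\mu_0$. Call $g\ge k$ *admissible* if $g^a\le k/(2^{L+4}\varepsilon)$, which is equivalent to $\eta\le1/4$. Fix an admissible $g$.

The input is a random presentation of $M$ disjoint copies of $H(g,k,q)$. Each copy receives an independent fair sign $s$. Its hubs have feature zero, and its outer nodes have independent Bernoulli$(1/2+s\eta)$ features. The target $v$ is a uniform hub. Below, $o(1)$ refers to letting $q$ and then $M$ grow.

*The algorithm recovers the sign of the target's copy.* Hubs form a fraction $1/(k+1)\ge10\gamma$ of the nodes, so at most a tenth of them are exceptional. The error is therefore below $\varepsilon$ with probability at least $0.8$.

Given $s$, the mean of $z_v$ is $\mu/2+s\eta\mu$, where $\eta\mu\ge2\varepsilon$. All entries of $P^L$ are at most $1/q$, and all degree ratios are at most $g+k$. Thus the conditional variance of $z_v$ is at most $\sum_w(A^L)_{vw}^2\le(g+k)^2/q$. Comparing the output with $\mu/2$ recovers $s$ with probability at least $0.8-o(1)$.

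*The algorithm obtains little information.* Stop it just before any lucky query. By Lemma 13, this happens with probability $o(1)$. The stopped histories under the two signs therefore have total variation distance at least $0.6-o(1)$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $0.7$ for large $q$ and $M$.

A neighbor query exposes a new outer node only if it is made at a hub, and then with conditional probability at most $kq/((g+k)q-N)\le k/g$. The algorithm thus reads at most $Nk/g$ distinct outer features of the target's copy in expectation. Only these answers have conditional laws that depend on $s$. Each contributes divergence at most $(2\eta)^2/(1/4-\eta^2)\le22\eta^2$. The chain rule gives $22\eta^2Nk/g\ge0.7$, so

$$N=\Omega(kg^{1-2a}/\varepsilon^2).\tag{11}$$

For $a\ge1/2$, take $g=k$ to obtain $\Omega((k^{1-a}/\varepsilon)^2)$. For $0<a<1/2$, take $g=\lfloor(k/(2^{L+4}\varepsilon))^{1/a}\rfloor$ to obtain $\Omega((k^{1-a}/\varepsilon)^{1/a})$. Both choices are admissible. For $a=0$, every $g\ge k$ is admissible, and (11) contradicts the finiteness of $N$. ∎

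**Proof of Corollary 4.** We always have $\kappa(v)\le(L+1)d_v$, and $\kappa(v)\le(L+1)\Lambda$ under the ratio bound. Theorem 2 gives both upper bounds. For the lower bound, repeat the preceding proof with $g=k=\lfloor\Lambda/2\rfloor$ and no exceptional nodes. The graph has degree ratio at most $2k\le\Lambda$, and (11) applies. ∎

**Proof of Theorem 5.** It suffices to treat one scalar parameter. Write $\xi=(h,\dot h)$ and $\zeta=(z,\dot z)$. Then $\xi^{(l)}=A\zeta^{(l-1)}$ and $\zeta_u^{(l)}=F_l(\xi_u^{(l)})$, where, with $W=W^{(l)}$,

$$F_l(h,\dot h)=\big(\sigma(Wh),\ \sigma'(Wh)\odot(\dot Wh+W\dot h)\big).$$

The differentiated algorithm follows the same recursion with sampled aggregation. Since $\sigma'$ is bounded and Lipschitz,

$$\|F_l(\hat\xi)-F_l(\xi)\|\le C\|\hat\xi-\xi\|+C\|\xi\|\min\{1,\|\hat h-h\|\}.$$

Let $b_l(u)=\mathbb E\|\hat\zeta_u^{(l)}-\zeta_u^{(l)}\|$, so that $b_0=0$. With $e_l$ as in the proof of Theorem 1, we obtain

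$$b_l\le C\big(s_{\zeta^{(l-1)}}+Ab_{l-1}+\|\xi^{(l)}\|\min\{1,e_l\}\big).$$

Iterating and applying Lemmas 11 and 12 yields

$$b_L(v)\le C\Delta_r+C\sum_{j<L}\mathbb E\big[S_j\min\{1,e_{L-j}(u_j)\}\big].$$

In each term, the event $R_j<1/T$ contributes at most $\sum_{l=j}^L\mathrm{high}_l(T)$. On its complement,

$$S_j\min\{1,e_{L-j}(u_j)\}\le(S-T)_++T^2R_je_{L-j}(u_j).$$

Now (5) proves the bound. Under Conditions 1 and 2, use (6) to choose $T$ so that the last two terms of the bound are uniformly small. Then choose $r$ so that $T^2\sup_{\mathcal F}\Delta_r$ is small, and apply Markov's inequality. ∎

**Proof of Corollary 6.** Start the walk at a uniform node. Reversibility gives $\mathbb ER_l^2=1$, so $\mathbb ES^2\le(L+1)^2$. The averages of $\Delta_r$ and $\mathbb E(S-T)_+$ are therefore at most $(L+1)/\sqrt r$ and $(L+1)^2/T$.

Next, $\Pr[u_j=u]\le\frac1n\sum_vd_v(P^j)_{vu}=d_u/n$, and $R_j<1/T$ implies $d_{u_j}>T^2$. By a union bound and Cauchy–Schwarz, the average of $\mathrm{high}_l(T)$ is at most $(\frac ln\sum_{d_u>T^2}d_u)^{1/2}$. ∎

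The next lemma compares an arbitrary algorithm with a random walk.

**Lemma 14.** *Fix $(G,v)$, a set $X$ in the component of $v$, and $N\ge1$. After adding sufficiently many isolated nodes and taking a random presentation, every algorithm with $N$ queries makes a query at a node of $X$ with probability at most*

$$\frac1{20}+(N+1)^N\max_{t\le N}\Pr[u_t\in X].$$

*If $G$ is a forest and $X$ lies within distance $l$ of $v$, the maximum may be restricted to $t\le l$.*

*Proof.* By Lemma 13, we can make the probability of a lucky query at most $1/20$. Pad the run to exactly $N$ queries. For $w$ in the component, let $Q_i(w)$ be the probability that none of the first $i$ queries is lucky and that $w$ is exposed after them.

To expose $w$ for the first time without a lucky query, the algorithm must read a new position in the list of an exposed neighbor $u$. Suppose $k\le\min\{N,d_u\}-1$ positions of this list have been read. The conditional probability of obtaining $w$ is at most

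$$\frac1{d_u-k}\le\frac{k+1}{d_u}\le NP_{uw}.$$

Thus $Q_{i+1}\le Q_i(I+NP)$ entrywise, as row vectors. Since $Q_0$ is the indicator of $v$,

$$\sum_{w\in X}Q_N(w)\le\sum_{t=0}^N\binom Nt N^t\Pr[u_t\in X].$$

This proves the first claim. In a forest rooted at $v$, a node is first exposed from its parent. We may then replace $P$ by its restriction to steps away from $v$, and the terms with $t>l$ vanish. ∎

We will use the following *coupling principle*. Run an $(\varepsilon,1/10)$-accurate algorithm with the same coins on two coupled random inputs. If the outputs agree with probability at least $9/10$, then the exact values differ by at least $2\varepsilon$ with probability at most $3/10$. Indeed, such a difference requires that one run fails or that the outputs disagree.

**Lemma 15.** *Let $x$ have independent Bernoulli$(1/(10N))$ entries.*

1. *An algorithm with $N$ queries returns the same output on $x$ and on $0$ with probability at least $9/10$, when its coins and the rest of the input are shared.*
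2. *If $(A^l\mathbf1)(u)\ge30N$, then $(A^lx)(u)\ge2$ with probability at least $9/10$.*

*Proof.* The run on $0$ reads at most $N$ features, chosen independently of $x$. A union bound gives the first claim. In the second claim, $(A^lx)(u)$ has mean at least $3$. By (2), its variance is at most $1/(10N)$. Apply Chebyshev's inequality. ∎

**Proof of Theorem 7.** Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Assume statement 3.

For $t\ge1$, let $N_t\ge1$ bound the cost of a $(1/2,1/10)$-accurate algorithm at depth $t$. If some $(G,v)\in\mathcal F$ had $\mathbb ER_t=(A^t\mathbf1)(v)\ge30N_t$, Lemma 15 would contradict the coupling principle. Hence $M_t:=\sup_{\mathcal F}\mathbb ER_t$ is finite for every $t$, with $M_0=1$.

Now fix $l\ge1$ and $\varepsilon$. Let $N$ bound the cost of an $(\varepsilon,1/10)$-accurate algorithm at depth $l$, and take any

$$T\ge20(N+1)^N\max_{t\le N}M_t.$$

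For $(G,v)\in\mathcal F$, let $X$ consist of the nodes within distance $l$ of $v$ whose degree is below $d_v/T^2$. Markov's inequality gives $\Pr[u_t\in X]\le\Pr[R_t>T]\le M_t/T$.

The padded graph of Lemma 14 belongs to $\mathcal F$. On its random presentation, the algorithm queries $X$ with probability at most $1/10$. Its runs on the features $0$ and $\mathbf1_X$ therefore agree with probability at least $9/10$. By (1), the exact values are $0$ and $\mathrm{low}_l(T)$. The coupling principle forces $\mathrm{low}_l(T)<2\varepsilon$. The threshold for $T$ does not depend on $(G,v)$, so Condition 1 holds.

For forests, the second part of Lemma 14 requires only $M_0,\dots,M_l$, so no depth above $l$ is used. ∎

**Proof of Theorem 8.** Theorem 5 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Assume statement 3. At depth $l$ we have $\Gamma_v(0,y)=(A^ly)(v)$. The preceding proof used only features in $\{0,1\}$, so it applies to $y$ and gives Condition 1.

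We prove Condition 2 by induction on $l$. For $T\ge1$, $\mathrm{high}_0(T)=0$. Fix $l\ge1$ and $\varepsilon$, and let $N\ge1$ bound the cost of an $(\varepsilon,1/10)$-accurate algorithm at depth $l$. For $(G,v)\in\mathcal F$, put

$$m=A\mathbf1,\qquad Y=\{u:m(u)\ge30N\},\qquad \omega_u=(A^{l-1})_{vu}\,m(u),\qquad \omega=\sum_{u\in Y}\omega_u.$$

Draw $x$ as in Lemma 15. Since $\tanh'=1-\tanh^2\in[0,1]$, equation (3) gives

$$\Gamma_v(0,\mathbf1)-\Gamma_v(x,\mathbf1)\ge\sum_{u\in Y}\omega_u\tanh^2\big((Ax)(u)\big).$$

Each $u\in Y$ has $(Ax)(u)<2$ with probability at most $1/10$. By Markov's inequality, with probability at least $4/5$ these nodes carry at most half of $\omega$. The difference above is then at least $\frac12\tanh^2(2)\,\omega\ge0.45\,\omega$. Lemma 15 and the coupling principle imply $\omega\le5\varepsilon$.

Walks with $R_l<1/T$ contribute at most $1/T$ to $\mathrm{high}_l(T)$. For the others, use $\mathbb E_{l-1}R_l=R_{l-1}m(u_{l-1})$ and split according to whether $u_{l-1}\in Y$:

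$$\begin{aligned}\mathrm{high}_l(T)&\le\frac1T+\mathbb E\Big[R_{l-1}m(u_{l-1});\ \min_{j<l}R_j<1/T\Big]\\&\le\frac1T+5\varepsilon+30N\,\mathrm{high}_{l-1}(T).\end{aligned}$$

The induction hypothesis gives $\limsup_{T\to\infty}\sup_{\mathcal F}\mathrm{high}_l(T)\le5\varepsilon$, and $\varepsilon$ is arbitrary. This induction uses no depth above $l$, which also proves the statement for forests. ∎

**Proof of Proposition 9.** Set $y=\mathbf1$. Let $x$ be zero at the center and $\pm1$ at the leaves, and put $\Sigma=\sum_ux_u$. The center has degree $n$ and the leaves have degree $2$.

At the center, $Ax=\Sigma/\sqrt{2n}$ and $A\mathbf1=\sqrt{n/2}+O(n^{-1/2})$. At a leaf $v$, we have $Ax=x_v/2$, $A\mathbf1=1/2+O(n^{-1/2})$, and $h_v^{(2)}=\frac12\tanh(x_v/2)+O(n^{-1/2})$. Because $\tanh'$ is even, every leaf satisfies

$$\Gamma_v=c_0\Big(\frac14\tanh'\Big(\frac12\Big)+\frac12\tanh'\Big(\frac\Sigma{\sqrt{2n}}\Big)\Big)+O(n^{-1/2}),\tag{12}$$

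where $c_0=\tanh'(\frac12\tanh\frac12)>0.9$. The derivative at the center is $O(\sqrt n)$, so (12) also holds for $\frac1n\sum_v\Gamma_v$.

Let $s$ be the least even integer that is at least $\sqrt{2n}$. The main terms of (12) for $\Sigma=0$ and $\Sigma=s$ differ by at least $\frac12c_0\tanh^2(1)>1/4$. For large $n$, either algorithm in the statement therefore distinguishes these cases with probability at least $3/4$. In the first case, we run it at a uniform node.

Draw the leaf features uniformly subject to their sum. Suppose $i\le(n-1)/4$ leaves have been read. Under $\Sigma=0$, a new leaf is positive with some probability $p\in[1/3,2/3]$. After the same answers under $\Sigma=s$, this probability is $p+s/(2(n-1-i))$. Each such query contributes Kullback–Leibler divergence $O(1/n)$. The chain rule and Pinsker's inequality show that $\Omega(n)$ queries are needed. ∎

**Proof of Theorem 10.** Add a final layer to Algorithm 2 in which $w$ is a uniform node of $G$, the factor $\rho$ is one, and the update is the identity. By (4) and Jensen's inequality, $\|t_L(w)\|_{L^p}\le(L+1)^{1-a}$. Using this in place of (8), the proof of Theorem 2 gives error $C(J+2)^{L+1}2^{-J/\beta}$ in $L^p$, at cost $O((J+1)^{L+1}2^J)$. Taking medians proves the upper bound.

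On a graph of isolated nodes with features in $\{0,1\}$, the ReLU test model returns the mean feature. Distinguishing independent features of means $1/2\pm2\varepsilon$ takes $\Omega(\varepsilon^{-2})$ queries, by the divergence bound in the proof of Theorem 3. This settles $a\ge1/2$.

Let $a<1/2$, and suppose the cost is $N$. Choose $g\ge1$ with $\mu_0=2^{-L-1}g^{-a}\ge15\varepsilon$. Take a random presentation of $M$ copies of $H(g,1,q)$ with $q\ge N$, and give the hubs feature zero. Consider two distributions of the outer features.

In the first, the outer nodes of each copy share one fair sign, independently across copies. All embeddings are nonnegative, and half of the nodes are hubs. By (10), hubs in positive copies have embedding at least $\mu_0$. Hence $z_G\ge\mu_0/5\ge3\varepsilon$ with probability $1-o(1)$.

In the second, all outer nodes have independent fair signs. Then $\mathbb Ez_u^{(1)}\le(\sum_wA_{uw}^2)^{1/2}\le(g+1)/\sqrt q$. Later layers act linearly, with row sums at most $g+1$. Thus $\mathbb Ez_G\le(g+1)^L/\sqrt q=o(1)$.

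The two histories must therefore have total variation distance at least $0.8-o(1)$. They can be coupled to agree until two outer nodes of one copy have been seen. For that to happen, either a neighbor query returns a new outer node, or a query at an unseen name lands in a copy already visited. These events have probabilities at most $N/g$ and $O(N^2/M)$. Letting $q$ and $M$ grow gives $N\ge0.8g$.

For $a>0$, we may take $g=\Omega(\varepsilon^{-1/a})$. For $a=0$, every $g$ is allowed. ∎
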